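# Rank versus Approximation in Fully Dynamic Submodular Maximization: p-Matchoids and p-Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The known dynamic algorithm for non-monotone submodular maximization under a $p$-matchoid of rank $k$ spends $\mathrm{poly}(k)$ oracle queries per update. We ask how much approximation these queries buy, for $p$-matchoids and for the larger classes on which greedy has the same offline guarantee. For $p$-matchoids we obtain the same ratio with polylogarithmically many queries. For $p$-systems, with any $p>1$, every constant ratio requires $k^{\Omega(1)}$ queries, and we determine the trade-off.

For additive objectives and every integer $\ell\ge1$, a ratio strictly between $p(p+\ell-1)$ and $p(p+\ell)$ costs $\tilde\Theta(k^{1/\ell})$ queries per update. In terms of the number $n$ of elements, a ratio strictly between $\ell p$ and $(\ell+1)p$ costs $\tilde\Theta(n^{1/\ell})$ queries. For non-monotone submodular objectives, the same thresholds hold up to a factor that tends to $1$ as $p$ grows.

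## 1 Introduction

A *$p$-system* is a downward-closed family $\mathcal I\subseteq2^{\mathcal V}$ in which, for every $X\subseteq\mathcal V$, the sizes of the maximal independent subsets of $X$ differ by a factor of at most $p$. Given a submodular function $f:2^{\mathcal V}\to\mathbb R^{\ge0}$, we seek an independent set of maximum value. Three nested classes of constraints are standard.

**$p$-matchoids** impose several matroid constraints, with at most $p$ of them on any one element. They model overlapping quotas in summarization and recommendation.

**$p$-extendible systems** only require that adding an element forces out at most $p$ others. An example is a budget whose item costs differ by a factor of at most $p$.

**General $p$-systems** have no exchange axiom. For example, the planar edge sets of a graph form a $3$-system.

Offline, greedy is a $p$-approximation for additive objectives on all three classes (Korte and Hausmann [1978]). The ratio $p+O(\sqrt p)$ is attainable for non-monotone objectives (Feldman et al. [2017]).

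We consider the *fully dynamic* setting, where elements are inserted and deleted and a good solution is required after every update. At NeurIPS'25, Banihashem, Goudarzi, Hajiaghayi, Jabbarzade, and Monemizadeh [2025] gave a dynamic $(2p+2\sqrt{p(p+1)}+1+\epsilon)$-approximation for $p$-matchoids. It makes $O(\epsilon^{-3}pk^4\log^2k)$ queries per update, where $k$ is the rank. They also showed that a binary search which reduces the dependence on $k$ for matroids breaks down for $p=2$.

This raises a question that, to our knowledge, has not been studied. *Beyond matroids, does a smaller power of the rank have to be paid for with a worse approximation, and if so, at what rate?*

### 1.1 Our contribution and techniques

Let $n=|\mathcal V|$. The notation $\tilde O$ hides factors polynomial in $\log n$, $p$, $\ell$ and $1/\epsilon$. Query bounds are expected, amortized, and per update.

**Theorem 1.1 (Main Theorem).** *Fix a real $p>1$, an integer $\ell\ge1$ and $\epsilon>0$. For additive objectives over $p$-systems of rank at most $k$, the following hold.*

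*(a) There is a dynamic $(p(p+\ell-1)+\epsilon)$-approximation with $\tilde O(k^{1/\ell})$ queries.*

*(b) Every dynamic $(p(p+\ell)-\epsilon)$-approximation needs $\Omega((k/\log k)^{1/\ell})$ queries, on instances with $n=k^{O(1)}$.*

*(c) Every dynamic $(p^2-\epsilon)$-approximation needs $n^{\Omega(1)}$ queries, on instances of constant rank.*

Thus each step from $k^{1/\ell}$ to $k^{1/(\ell+1)}$ costs exactly an additive $p$ in the ratio, and exponents in between give nothing more. Measuring queries in terms of $n$ gives a second staircase.

**Theorem 1.2.** *In the same setting, the following hold.*

*(a) There is a dynamic $(\ell p+\epsilon)$-approximation with $\tilde O(n^{1/\ell})$ queries.*

*(b) Every dynamic $((\ell+1)p-\epsilon)$-approximation needs $\Omega((n/\log n)^{1/\ell})$ queries.*

The lower bounds are unconditional. They hold for randomized algorithms that know all weights and the entire update sequence in advance. The algorithms extend to general objectives.

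**Corollary 1.3.** *For non-negative, not necessarily monotone, submodular objectives over $p$-systems, $\tilde O(k^{1/\ell})$ queries suffice for the ratio $(1+O(p^{-1/4}))\,p(p+\ell-1)$. Also, $\tilde O(n^{1/\ell})$ queries suffice for the ratio $\ell(1+\sqrt{p+1})^2+\epsilon$.*

With an exchange axiom, the polynomial dependence on the rank disappears.

**Proposition 1.4.** *For non-negative submodular objectives, $\tilde O(1)$ queries suffice for*

*(a) the ratio $2p+2\sqrt{p(p+1)}+1+\epsilon$ over $p$-matchoids, and*

*(b) the ratio $O(p\log(p+1))$ over $p$-extendible systems.*

So for every fixed $p$, the $p$-extendible systems admit a constant ratio with polylogarithmically many queries, while $1.01$-systems do not.

#### 1.1.1 Overview of our algorithm and lower bounds

The algorithm keeps levels that are rebuilt at different rates. Slow levels share a summary of size $\tilde O(k)$. Building the summary loses a factor $p$, and running greedy on it loses another. With $k^{1/\ell}$ queries per update, we can afford this greedy run once every $k^{1-1/\ell}$ updates. More recent changes go to $\ell-1$ fast levels, each of which keeps its own $p$-approximation. The best of these $\ell$ solutions has ratio $p^2+(\ell-1)p$.

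The lower bound shows that one cannot gain by combining the solutions. A few heavy elements switch on a random partition matroid over many light elements. The parts are large, and the matroid forbids at most one element of each, so the parameter $p$ barely changes. Yet finding even a small constant fraction of the light elements that respects the matroid takes linearly many bits of information. Replacing the heavy elements takes few updates and presents a fresh partition.

#### 1.1.2 Comparison with prior dynamic and streaming algorithms

**Streaming vs. dynamic models.** Crouch and Stubbs [2014] give a $(p^2+\epsilon)$-approximation for additive objectives over $p$-systems in one pass, and our summary is adapted from theirs. A streaming algorithm extracts a solution once, whereas our trade-off measures the cost of doing so repeatedly. For $p$ near $1$, their ratio is near $1$, but any dynamic ratio below $2$ requires almost $n$ queries per update.

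**Matroids vs. $p$-matchoids.** Banihashem et al. [2025] observe that, in a $p$-matchoid, an element that fails the swap test may pass it later. Our sampling procedure makes no monotonicity assumption on the test. This lets us replace their factor $k^4$ by a polylogarithm in $n$ at the same ratio.

**Hard objectives vs. hard constraints.** The lower bounds of Chen and Peng [2022] hide information in the objective and concern ratios below $2$. We borrow their update pattern, a depth-first traversal of a tree. Our objective is public and additive, and our bounds cover every constant ratio.

## 2 Related work

Dynamic submodular maximization was introduced at NeurIPS'20 by Lattanzi, Mitrović, Norouzi-Fard, Tarnawski, and Zadimoghaddam [2020] and by Monemizadeh [2020]. For monotone objectives over a matroid, Dütting et al. [2023] and Banihashem et al. [2024] obtained the ratio $4+\epsilon$ with $\tilde O(k^2)$ and $\tilde O(k)$ queries, respectively. Recently, Banihashem et al. [2026] achieved this ratio with polylogarithmically many queries. Lazy rebuilding, sampling within a weight class, and measuring gains against all accepted elements come from this line of work.

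Splitting a dynamic set into $\ell$ pieces at cost $n^{1/\ell}$ goes back to Bentley and Saxe [1980]. Hajiaghayi [2026] gives update bounds of this form for unconstrained submodular maximization. We know of no earlier dynamic result for general $p$-extendible systems or $p$-systems.

In the streaming model, the swap rule for $p$-matchoids is due to Chekuri, Gupta, and Quanrud [2015]. Feldman, Karbasi, and Kazemi [2018] combined it with subsampling. Feldman and Haba [2019] obtained the ratio $O(p\log p)$ for $p$-extendible systems by merging well-separated weight classes, and Haba et al. [2020] extended this to submodular objectives. Proposition 1.4(b) makes their merge incremental.

Offline, Badanidiyuru and Vondrák [2014] showed that beating the ratio $p$ on $p$-systems takes exponentially many queries. Our lower bounds reuse their idea of a planted independent set.

## 3 Models and definitions

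We write $\Delta(e|A)=f(A+e)-f(A)$. The function $f$ is *submodular* if $\Delta(e|A)\ge\Delta(e|B)$ whenever $A\subseteq B$ and $e\notin B$. It is *additive* if $f(A)$ is a sum of non-negative element weights.

**Constraints.** In a $p$-matchoid, a set is independent if its restriction to each constituent matroid is independent. A downward-closed family is *$p$-extendible*, for an integer $p$, if the following holds: whenever $A\subseteq B\in\mathcal I$ and $A+e\in\mathcal I$, some $Z\subseteq B\setminus A$ with $|Z|\le p$ has $(B\setminus Z)+e\in\mathcal I$. Applying this once for each element of $Y'\setminus Y$ gives the following standard fact.

**Fact 3.1.** *If $Y$ and $Y'$ are independent in a $p$-extendible system, then $(Y\setminus Z)\cup Y'$ is independent for some $Z\subseteq Y\setminus Y'$ with $|Z|\le p|Y'\setminus Y|$.*

**Oracle queries.** The algorithm knows $n\ge2$, $p$, and an upper bound $k\le n$ on the rank. It may query the value or the independence of any subset of $\mathcal V$, including sets with deleted elements. For a $p$-matchoid, it knows which matroids contain each element and may query them separately. Only queries are counted.

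**Dynamic model.** An oblivious adversary fixes a sequence of updates, and $V_t$ is the set present after $t$ of them, with $V_0=\emptyset$. An *$\alpha$-approximation* always outputs an independent subset of $V_t$, whose expected value is at least $OPT_t/\alpha$. It makes $Q$ queries per update if any $t$ updates cost at most $Qt$ queries in expectation. Constants in the lower bounds may depend on $p$, $\ell$ and $\epsilon$.

## 4 Offline and dynamic algorithms

The parameters are an accuracy $\eta\le1/4$, a sampling rate $q$, a deletion tolerance $\delta$, and *periods* $N_1>\dots>N_d=1$, each dividing the previous one. We put $N_0=n$. We ignore elements $e$ for which $\{e\}$ is dependent.

We assume a value MAX that bounds every $\Delta(e|\emptyset)$ and satisfies $\mathrm{MAX}\le2\,OPT_t$ at the time under analysis. Appendix B removes this assumption. Define
$$\beta=1+\eta,\qquad \tau_c=\beta^c\,\frac{\eta\,\mathrm{MAX}}{2k}\quad(c\in\mathbb Z),\qquad J=\lfloor\log_\beta(2k/\eta)\rfloor,$$
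$$r=\lceil\log_2n\rceil,\qquad \theta_i=(N_i-1)(r+1)/\delta .$$

### 4.1 Offline algorithm

All levels add to one set $T$ of *accepted* elements, which need not be independent. A *rule* decides which elements are admissible.

**Algorithm 1: LevelConstruction**

```
Procedure Build(i, X):
 1: P ← X
 2: for class c = J down to 0:
 3:    B ← P;  P ← ∅;  fails ← r
 4:    while |B| > θ_i:
 5:       if fails = r:                                 // filtering
 6:          Inspect(e, c) for every e in B;  fails ← 0
 7:       else:                                         // sampling
 8:          draw e from B uniformly at random
 9:          if Inspect(e, c) = Fail:  fails ← fails + 1
10:          else:
11:             B ← B − e;  w(e) ← Δ(e|T);  fails ← 0
12:             with probability q, ACCEPT e (add it to T, apply the rule)
13:             otherwise DROP e
14:    DEFER the elements of B
15: DISCARD the elements of P

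Procedure Inspect(e, c):
 1: if Δ(e|T) < τ_c:  move e from B to P;  return Fail
 2: if the rule does not admit e:
 3:    B ← B − e;  w(e) ← Δ(e|T);  REJECT e;  return Fail
 4: return Pass
```

An element is *settled* once it is accepted, dropped, rejected or discarded. We use three rules.

**Greedy rule.** Level $i$ has its own set $S_i$, initially empty. It admits $e$ if $S_i+e\in\mathcal I$, and adds $e$ to $S_i$ on acceptance.

**Bin rule.** The levels using this rule share independent sets $I_j$, called *bins*. Let $W=\lceil\log_\beta(1/\eta)\rceil$. The *window* of an element in class $c$ is $\{c-W+1,\dots,c\}$. The element is admitted if it can be added to some bin in its window. On acceptance it is added to every such bin.

**Swap rule** (Feldman et al. [2018], Banihashem et al. [2025]). The levels share an independent set $A$ of a $p$-matchoid. For each matroid in which $A+e$ contains a circuit, put a minimum-weight element of that circuit, other than $e$, into a set $U(e)$. With $\lambda=\sqrt{1+1/p}$, admit $e$ if $\Delta(e|T)\ge(1+\lambda)w(U(e))$. On acceptance, replace $A$ by $(A\setminus U(e))+e$. Binary search finds $U(e)$ with $O(p\log(k+1))$ queries.

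### 4.2 Insertion and deletion algorithms

Insertions and deletions are treated alike. After update $t$, let $i$ be the first level whose period divides $t$. Restore the state saved at the end of level $i-1$, or the empty state if $i=1$. Then, for $i'=i,\dots,d$, call Build on the elements of $V_t$ that no level before $i'$ has settled.

The algorithm keeps a few independent *candidate* sets $S\subseteq T$. It outputs the set $S\cap V_t$ of largest weight $w$.

| Result | Periods and rules | Candidates |
|---|---|---|
| Theorem 1.1(a) | bins at $N,N/2,\dots,b^{\ell-1}$; greedy at $b^{\ell-2},\dots,b,1$ | $S_0$ and the $\ell-1$ sets $S_i$ |
| Theorem 1.2(a) | greedy at $b^{\ell-1},\dots,b,1$ | the $\ell$ sets $S_i$ |
| Proposition 1.4(a) | swap at $N,N/2,\dots,1$ | $A$ |
| Proposition 1.4(b) | bins at $N,N/2,\dots,1$ | the merged sets of Appendix A.5 |

Here $b\ge2$ is the least power of two that is at least $k^{1/\ell}$ in the first row, and at least $n^{1/\ell}$ in the second. The number $N$ is the least power of two that is at least $n$ and, in the first row, at least $b^{\ell-1}$.

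Let $T_0$ be the union of the bins. In the first row, whenever a bin level is rebuilt, we compute $S_0$ by running greedy on $T_0$ in decreasing order of $w$.

## 5 Analysis

We state the steps here and prove them in Appendix A. Fix a time $t$ and an optimal set $O\subseteq V_t$, and write $OPT=f(O)$. Let $O_{\rm rej}$ be the set of rejected elements of $O$.

**Step 1: Invariants.**

**Lemma 5.1.** *The following hold at time $t$.*

1. *Coverage: every element of $V_t$ is settled, and no element is settled twice.*
2. *Weight: an element given a weight in class $c$ has $\tau_c\le w(e)<\tau_{c+1}$. Every $S\subseteq T$ has $f(S)\ge f(\emptyset)+w(S)$, with equality for $S=T$.*
3. *Robustness: $\mathbb E[w(T\setminus V_t)]\le2\delta\,\mathbb E[w(T)]$.*

**Step 2: Query complexity.**

**Lemma 5.2.** *The expected amortized number of calls to Inspect is $O\big(J^2r\delta^{-1}\sum_{i=1}^dN_{i-1}/N_i\big)$.*

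**Step 3: Approximation guarantee.** All the upper bounds follow from the next lemma.

**Lemma 5.3.** *For every rule,*
$$(1-q-\eta)\,OPT\le f(\emptyset)+\mathbb E\Big[w(T)+\tfrac{1-q}{q}\,w(O\cap T)+w(O_{\rm rej})\Big].\tag{1}$$
*If $f$ is additive and $q=1$, then*
$$(1-\eta)\,OPT\le w(O\cap T)+w(O_{\rm rej}).\tag{2}$$

**Step 4: Lower bounds.** We first build an instance of constant rank that accounts for the term $p^2$.

**Lemma 5.4.** *Let $p>1$ and $0<\rho<p^2$. There is an integer $h\ge2$ for which the following holds for every integer $D\ge2$, with $\Lambda=D^{h-1}$. There are $2h\Lambda$ elements with fixed weights in $(0,1]$, a fixed sequence of $4h\Lambda$ updates with $\Lambda$ marked times called checkpoints, and a random $p$-system of rank at most $h$, such that:*

1. *At every checkpoint, the optimum is at least $\rho$.*
2. *Suppose a procedure makes at most $\xi\Lambda$ independence queries in expectation, and let $z$ be a uniformly random checkpoint. The probability that the procedure ever queries an independent set of weight above $1$, all of whose elements are present at $z$, is at most $2h^2\sqrt{\xi/D}$.*

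In Appendix A.7 we combine many copies of this instance with $\ell$ layers of planted sets. Random partitions then prevent a fast algorithm from using more than one layer at a time.

## References

A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.

K. Banihashem, L. Biabani, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh. Dynamic algorithms for matroid submodular maximization. *SODA*, 2024.

K. Banihashem, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh. Non-monotone submodular optimization: $p$-matchoid constraints and fully dynamic setting. *NeurIPS*, 2025.

K. Banihashem, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh. From linear to polylogarithmic: Dynamic submodular maximization over matroids. arXiv:2610.35131, 2026.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

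N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.

C. Chekuri, S. Gupta, and K. Quanrud. Streaming algorithms for submodular function maximization. *ICALP*, 2015.

X. Chen and B. Peng. On the complexity of dynamic submodular maximization. *STOC*, 2022.

M. Crouch and D. M. Stubbs. Improved streaming algorithms for weighted matching, via unweighted matching. *APPROX*, 2014.

P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, and M. Zadimoghaddam. Fully dynamic submodular maximization over matroids. *ICML*, 2023.

M. Feldman and R. Haba. Almost optimal semi-streaming maximization for $k$-extendible systems. arXiv:1906.04449, 2019.

M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. *COLT*, 2017.

M. Feldman, A. Karbasi, and E. Kazemi. Do less, get more: Streaming submodular maximization with subsampling. *NeurIPS*, 2018.

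R. Haba, E. Kazemi, M. Feldman, and A. Karbasi. Streaming submodular maximization under a $k$-set system constraint. *ICML*, 2020.

M. Hajiaghayi. Fully dynamic unconstrained submodular maximization. arXiv:2610.38865, 2026.

B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics*, 1978.

S. Lattanzi, S. Mitrović, A. Norouzi-Fard, J. Tarnawski, and M. Zadimoghaddam. Fully dynamic algorithm for constrained submodular optimization. *NeurIPS*, 2020.

M. Monemizadeh. Dynamic submodular maximization. *NeurIPS*, 2020.

## A Omitted proofs

### A.1 Maintenance of invariants

Level $i$ was last built at time $t_i=N_i\lfloor t/N_i\rfloor$, and $t_1\le\dots\le t_d=t$. The state at time $t$ is therefore the outcome of one sequential experiment: for $i=1,\dots,d$, run Build with fresh randomness on the unsettled elements of the fixed set $V_{t_i}$.

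*Proof of Lemma 5.1.* Coverage holds because $t_d=t$ and $\theta_d=0$, so the last level defers nothing.

When class $c$ starts, every element of $B$ has gain below $\tau_{c+1}$, and gains only decrease. This gives the bounds on $w(e)$. Next, $w(e)$ is the gain of $e$ with respect to all earlier elements of $T$. Telescoping and submodularity give the claims about $f(S)$.

For robustness, fix a level $i$ and a class $c$, and let $F=V_{t_i}\setminus V_t$. Since $|F|\le N_i-1$ and draws occur only when $|B|>\theta_i$, each draw lies in $F$ with probability at most $\delta/(r+1)$.

No draw precedes the first filtering step, and the first draw after any filtering step passes. At most $r$ consecutive draws fail. So if $y$ draws pass, there are at most $(r+1)y$ draws in all. The expected number of passing draws in $F$ is thus at most $\delta\,\mathbb E[y]$.

The expected accepted weight in $F$ is then at most $q\tau_{c+1}\delta\,\mathbb E[y]$, while the total expected accepted weight is at least $q\tau_c\mathbb E[y]$. Sum over $i$ and $c$, and use $\beta\le2$. ∎

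### A.2 Query complexity

*Proof of Lemma 5.2.* Consider one class of Build$(i,X)$. The draws cost at most $|X|$ inspections, and so does the first filtering step.

Every later filtering step follows a passing draw and then $r$ failures. Consider the set $B$ just after a passing draw has been processed. Whether an element would pass does not change until the next passing draw.

- If at least half of $B$ would fail, then the $r$ failures and the filtering step, if they occur, remove at least half of $B$. Such steps cost at most $2|X|$ in total.
- Otherwise, $r$ consecutive failures have probability at most $2^{-r}\le1/n$. There are at most $n$ passing draws, so such steps cost at most $|X|$ in expectation.

Hence Build makes $O(J|X|)$ inspections in expectation.

Level $1$ has input size at most $n$. For $i\ge2$, every input element was deferred by level $i-1$ or was inserted after time $t_{i-1}$. Thus $|X|\le(J+1)\theta_{i-1}+N_{i-1}$. Level $i$ is built once every $N_i$ updates, which gives the bound. ∎

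Each inspection or acceptance costs $\tilde O(1)$ queries. The sum $\sum_iN_{i-1}/N_i$ is $\tilde O(b)$ in the first two rows of the table and $O(\log n)$ in the others. Computing $S_0$ costs $|T_0|\le k(J+W)$ queries once every $b^{\ell-1}$ updates, which is $\tilde O(b)$ per update.

### A.3 Approximation guarantee

We use Lemma 2.2 of Buchbinder et al. [2014]: if $g$ is non-negative and submodular, and a random set $T$ contains each element with probability at most $q$, then $\mathbb E[g(T)]\ge(1-q)g(\emptyset)$.

*Proof of Lemma 5.3.* Let $O_{\rm drop}$ be the set of dropped elements of $O$. A discarded element has gain below $\tau_0$, and $k\tau_0\le\eta\,OPT$. By coverage and submodularity,
$$f(T\cup O)\le f(\emptyset)+w(T)+w(O_{\rm drop})+w(O_{\rm rej})+\eta\,OPT .$$
Each element receives at most one coin toss, and its weight is fixed before the toss. Hence $\mathbb E[w(O_{\rm drop})]=\frac{1-q}q\mathbb E[w(O\cap T)]$, and each element lies in $T$ with probability at most $q$. The cited lemma with $g(S)=f(S\cup O)$ now gives (1).

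If $f$ is additive and $q=1$, nothing is dropped and $w$ is the true weight. This gives (2). ∎

Let $Z$ be the largest weight of a candidate, counting deleted elements. In each application below we show $w(T)\le\Gamma Z$ for some $\Gamma=\mathrm{poly}(p,\ell,1/\eta)$, and we set $\delta=\eta/(2\Gamma)$. Lemma 5.1 then gives
$$\mathbb E[f(\text{output})]\ge f(\emptyset)+(1-\eta)\,\mathbb E[Z].\tag{3}$$

### A.4 Upper bounds for p-systems

**Lemma A.1.** *Let $O_i$ be the set of elements of $O$ accepted or rejected at a greedy level $i$. Then $w(O_i)\le\beta p\,w(S_i)$.*

*Proof.* Let a superscript $\ge c$ denote restriction to the classes $c,\dots,J$. Classes are processed downward, so $S_i^{\ge c}$ is a maximal independent subset of $S_i^{\ge c}\cup O_i^{\ge c}$. Hence $|O_i^{\ge c}|\le p|S_i^{\ge c}|$ for every $c$. Summation by parts gives the factor $p$ for weights rounded down to $\tau_c$, and rounding loses a factor $\beta$. ∎

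Put $\mu_j=\tau_j-\tau_{j-1}$ and $G=\sum_j\mu_j|I_j|$.

**Lemma A.2.** *Let $O_0$ be the set of elements of $O$ accepted or rejected at bin levels. Then*
$$w(O_0)\le\frac{\beta p}{1-\eta}\,G,\qquad w(T_0)\le\frac{4G}{\eta^2},\qquad G\le p\,w(S_0).$$

*Proof.* An element of $O_0$ whose window contains $j$ either lies in $I_j$ or cannot be added to it. So there are at most $p|I_j|$ such elements. For an element $e$ of class $c$, the values $\mu_j$ in its window sum to $\tau_c-\tau_{c-W}\ge(1-\eta)w(e)/\beta$. This proves the first bound.

An accepted element $e$ of class $c$ lies in a bin $j>c-W$, and $\mu_j\ge\eta\tau_{c-W}\ge\eta^2w(e)/\beta^2$. This proves the second bound.

All elements of $I_j$ have weight at least $\tau_j$. So greedy selects at least $|I_j|/p$ elements of weight at least $\tau_j$. Multiplying by $\mu_j$ and summing proves the third bound. ∎

*Proof of Theorems 1.1(a) and 1.2(a), and of Corollary 1.3.* In the first row of the table, the two lemmas give
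$$w(O\cap T)+w(O_{\rm rej})\le\frac{\beta}{1-\eta}\,p(p+\ell-1)\,Z,\qquad w(T)\le\Big(\frac{4p}{\eta^2}+\ell\Big)Z .$$
In the second row, the corresponding bounds are $\beta\ell pZ$ and $\ell Z$. For additive $f$, take $q=1$ and $\eta$ small enough, and combine (2) with (3).

For general $f$, the expression inside the expectation in (1) is at most $w(T)/q+w(O_{\rm rej})$. In the first row, $q=\eta=p^{-1/4}/4$ gives the ratio $(1+O(p^{-1/4}))\,p(p+\ell-1)$. In the second row, the ratio tends to $\ell(p+1/q)/(1-q)$ as $\eta\to0$. This equals $\ell(1+\sqrt{p+1})^2$ for $q=1/(1+\sqrt{p+1})$. ∎

### A.5 Upper bounds for p-matchoids and p-extendible systems

*Proof of Proposition 1.4(a).* For additive weights, Proposition 10 of Feldman et al. [2018] (restated as Lemma A.17 of Banihashem et al. [2025]) gives the following. Run the swap rule on a stream with weights $w$. Let $T$ be the set of elements ever accepted and $A$ the final solution. Then every independent set $Y$ of stream elements satisfies
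$$\frac{w(Y\setminus T)}{1+\lambda}+p\,w(Y\cap T)\le p\,w(A)+(p-1)\,w(T\setminus A).$$
Our accepted and rejected elements, in the order in which they are settled, form such a stream. We take $Y=(O\cap T)\cup O_{\rm rej}$.

Each acceptance raises $w(A)$ by at least $\lambda$ times the evicted weight. So $w(T\setminus A)\le w(A)/\lambda$, and we may take $\Gamma=2$.

Let $q=1-1/\lambda$, so that $(1-q)/q=(1+\lambda)p$. Substituting in (1) gives
$$(1/\lambda-\eta)\,OPT\le f(\emptyset)+\frac{(1+\lambda)^2p}{\lambda}\,\mathbb E[w(A)].$$
Since $(1+\lambda)^2p=2p+2\sqrt{p(p+1)}+1$, the claim follows from (3) with $\eta=\Theta(\epsilon/p)$. ∎

*Proof of Proposition 1.4(b).* Take $q=\eta=1/4$, and let $R$ be the least integer with $\beta^R\ge6p+1$. Then $R\ge W$, so bins whose indices are congruent modulo $R$ are disjoint.

For each residue modulo $R$, we keep an independent candidate $S$ inside the union of its bins. It is saved and restored with the rest of the state. Fix a residue. Let $h_j$ be the total size of its bins with index above $j$, and let $S^{\ge j}$ be the part of $S$ in its bins with index at least $j$.

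Whenever $I_j$ receives an element and afterwards $|I_j\setminus S|>2ph_j$, we perform one *repair*.

1. Draw elements $x\in I_j\setminus S$ uniformly until $S^{\ge j}+x$ is independent.
2. Replace $S$ by a maximal independent subset $S'$ of $S+x$ that contains $S^{\ge j}+x$.

Fact 3.1 with $Y=I_j$ and $Y'=S^{\ge j}$ shows that at most $ph_j$ choices of $x$ fail. So the first step takes at most two queries in expectation.

Fact 3.1 with $Y=S$ and $Y'=S'$, together with maximality, shows that the second step evicts at most $p$ elements. We build $S'$ greedily and find each evicted element by binary search. A repair thus costs $\tilde O(1)$ expected queries.

By induction, $|I_j\setminus S|$ is at most $2ph_j$ plus the number of evictions from $I_j$. These evictions come from repairs at higher bins, so there are at most $ph_j$ of them. Summing over the bins of the residue,
$$\sum_j\tau_j|I_j\setminus S|\le3p\sum_j\tau_jh_j\le\frac{3p}{\beta^R-1}\sum_j\tau_j|I_j|\le\frac12\sum_j\tau_j|I_j| .$$
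The best residue therefore gives $Z\ge G/(2R)$. By Lemma A.2, $w(T)\le128RZ$, and (1) gives $OPT/2\le f(\emptyset)+O(pR)\,\mathbb E[Z]$. Since $R=O(\log(p+1))$, inequality (3) completes the proof. ∎

### A.6 A hard instance of constant rank

*Proof of Lemma 5.4.* Choose a rational $a\in(1,p)$ and an integer $L$ with $a^2L/(a+L)\ge\rho$. Let $\gamma=\min\{p-a,a-1\}$. Choose positive integers $m_1,\dots,m_L$ such that $am_s$ and $a^2m_s$ are integers and
$$a^2(m_1+\dots+m_{s-1})\le\gamma m_s\quad\text{for every }s.\tag{4}$$
Put $h=\sum_sa^2m_s$.

**Construction.** Take a complete $D$-ary tree with levels $1,\dots,h$, the root being at level $1$. The lowest $a^2m_1$ levels have *scale* $1$, the next $a^2m_2$ have scale $2$, and so on up to the root. A node at level $j$ owns a *pool* of $2D^{h-j}$ elements. An element of scale $s$ has weight $1/((a+L)m_s)$.

Each non-root node $u$ has a *key*, an element of its parent's pool. The keys are uniformly random, subject to siblings having distinct keys. The *chain* of a leaf consists of the keys along its root path and one fixed element of its own pool.

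An element $e$ *exposes* an element $x$ if, for some non-root node $u$, the element $e$ lies in the subtree of $u$, and $x$ lies in the pool of the parent of $u$ and is not the key of $u$. An element exposes at most one member of any chain, namely the member at the node where their root paths separate.

Write $S_s$ for the scale-$s$ part of $S$. A set $S$ is independent if the following hold for every $s$.

- **(G1)** Either $|S_s|\le am_s$, or $S_s$ lies in a chain.
- **(G2)** At most $m_s$ elements of $S_s$ are exposed by elements of $S_1\cup\dots\cup S_{s-1}$.

This family is downward closed. Independent sets have $|S_s|\le a^2m_s$, so the rank is at most $h$.

The updates traverse the tree depth first, inserting a pool on entering its node and deleting it on leaving. There is one checkpoint at each leaf. The chain of that leaf is present and independent, and its weight is $a^2L/(a+L)\ge\rho$. This proves part 1.

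**The family is a $p$-system.** Let $S$ be a maximal independent subset of $X$, and let $Y\subseteq X$ be independent. Let $s$ be the largest scale with $|S_s|\ge m_s$.

Adding an element affects only the conditions at its own scale and at larger scales. Both conditions hold at any scale $s'$ that has at most $m_{s'}$ elements. So $S$ contains every element of $X$ of scale above $s$, and $S=X$ if $s$ does not exist. By (4), $Y$ has at most $\gamma|S_s|$ elements of scale below $s$.

We claim that $|Y_s|\le a|S_s|$. This is immediate if $|S_s|\ge am_s$ or $|Y_s|\le am_s$. Otherwise $Y_s$ lies in a chain, and only (G2) at scale $s$ can prevent adding an element of $Y_s\setminus S$. Each such element is therefore exposed by $S_1\cup\dots\cup S_{s-1}$. By (4) there are at most $\gamma m_s$ of them, so $|Y_s|\le(1+\gamma)|S_s|\le a|S_s|$.

In total, $|Y|\le(a+\gamma)|S|\le p|S|$.

**Heavy sets reveal a key.** Fix a leaf $z$. Call a set of size at most $h$ *revealing* if, for some non-root node $u$ on the path to $z$, it contains both the key of $u$ and an element of the subtree of $u$.

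Let $S$ be independent, present at $z$, and not revealing. No two of its elements lie in a common chain, so $|S_s|\le am_s$ for every $s$. Each element of $S$ also exposes all elements of $S$ nearer the root. So $|S_s|\le m_s$ for every scale except the smallest one used. The weight of $S$ is therefore at most $(a+L-1)/(a+L)<1$.

**Revealing queries are unlikely.** Define an *erased* oracle in which the non-root nodes on the path to $z$ have no keys. Their former keys become ordinary elements that belong to no chain.

The two oracles agree on sets larger than $h$, which are dependent in both. They also agree on a non-revealing set of size at most $h$. Indeed, exposure within such a set is unchanged. Moreover, if two of its elements lay in a common chain and one of them were an erased key, the set would be revealing.

Hence the real and erased runs coincide up to and including the first revealing query. Condition on $z$, on the procedure's coins, and on all keys off the path. The erased run is now fixed. For the path node $u$ at level $j+1$, the key of $u$ is uniform over at least $D^{h-j}$ elements. So for any $\nu>0$, the first $\nu D^{h-j}$ queries of size at most $h$ that meet the subtree of $u$ contain this key with probability at most $h\nu$.

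A query of size at most $h$ meets at most $h$ of the $D^j$ subtrees rooted at level $j+1$. Since $z$ is uniform, the real run makes at most $h\xi D^{h-1-j}$ such queries to the subtree of $u$ in expectation. By Markov's inequality, it makes more than $\nu D^{h-j}$ of them with probability at most $h\xi/(\nu D)$.

Take $\nu=\sqrt{\xi/D}$ and sum both bounds over the levels. This proves part 2. ∎

*Proof of Theorem 1.1(c).* Apply Lemma 5.4 with $\rho>p^2-\epsilon$, and count the outputs at the checkpoints as queries. If the algorithm makes $o(D)$ queries per update, its expected weight at a random checkpoint is at most $1+o(1)$, while the optimum is at least $\rho$. So it needs $\Omega(D)=\Omega(n^{1/(h-1)})$ queries. ∎

### A.7 The trade-off lower bounds

We prove Theorems 1.1(b) and 1.2(b) together. Let $\alpha$ be the ratio to be ruled out. Choose a rational $a\in(1,p)$ and a number $\rho$ with $\alpha<\rho+\ell a$, as follows.

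- **Case I** (Theorem 1.2): take $\rho=a$, and put $h=1$.
- **Case II** (Theorem 1.1): take $0<\rho<a^2$, and let $h$ be given by Lemma 5.4 for the parameters $a$ and $\rho$.

Let $C=\lceil2a\rceil$. Fix a small rational $\sigma>0$, then a large integer $g$, and put
$$\varphi=\frac{\sigma}{8g}\Big(\frac{\sigma}{2C}\Big)^g.$$
The integer $b$ tends to infinity. Let $K=\Theta(\log b)$, with a sufficiently large constant, be such that $K$, $aK$, $\varphi K$ and $K/g$ are integers. Put $K_j=Kb^{\ell-j}$ for $0\le j\le\ell$. In Case I let $\Lambda=1$. In Case II let $D=K_0^4$ and $\Lambda=D^{h-1}$.

#### A.7.1 Construction

Take a tree with depths $0,\dots,\ell$. The root has $\Lambda b$ children, and every other internal node has $b$ children. A node at depth $j$ owns $CK_j$ disjoint sets of elements, called *cells*. The elements at depth $j$ form *layer* $j$, which carries a system $\mathcal I_j$.

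**Planted layers.** These are the layers $1,\dots,\ell$, and also layer $0$ in Case I. Each cell is a single element of weight $1/K_j$. Each node $v$ has a uniformly random *planted set* $O(v)$ of $aK_j$ of its elements. A set belongs to $\mathcal I_j$ if it has at most $K_j$ elements or lies in one planted set.

**Layer $0$ in Case II.** Draw one instance from Lemma 5.4. Each cell is a copy of it, with weights divided by $CK_0$. The system $\mathcal I_0$ is the direct sum of the copies.

In both cases every $\mathcal I_j$ is an $a$-system, and every cell has rank at most $h$.

Each non-root node $u$ also has an independent, uniformly random partition $\Pi(u)$ of its *parent's* cells into parts of size $g$. For a set $S$, we use the following terms.

- $S$ *uses* a cell if it meets that cell.
- $S$ *fills* a part if it uses all $g$ cells of the part.
- $S$ *loads* a node at depth $j$ if it uses more than $\sigma K_j$ of that node's cells.
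- A non-root node is *active* if $S$ loads it or one of its descendants.

Write $S_j$ for the part of $S$ in layer $j$. A set $S$ is independent if the following hold.

- **(I1)** $S_j\in\mathcal I_j$ for every $j$.
- **(I2)** For every $j<\ell$ and every active node $u$ at depth $j+1$, the set $S$ fills at most $\varphi K_j$ parts of $\Pi(u)$.

This family is downward closed. It has $n=\Theta(\Lambda K_0)$ elements and rank at most $k=ChK_0+\sum_{j\ge1}aK_j=\Theta(K_0)$. So $n=\Theta(k)$ in Case I, and $n=k^{O(1)}$ in Case II.

**Updates.** Split the root's children into $\Lambda$ groups of $b$. In Case I, insert layer $0$ and call that moment the only checkpoint. In Case II, run the sequence of Lemma 5.4 in all copies together.

At the $i$-th checkpoint, traverse the subtrees of the $i$-th group depth first. Insert a node's elements on entering it, and delete them on leaving. There are $O(n)$ updates in total. We examine the output at each leaf, just after the leaf's elements have been inserted.

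**Lemma A.3.** *If $g$ and then $b$ are large enough, the family is a $p$-system. At every leaf, the optimum is at least $(1-1/g)(\rho+\ell a)$.*

*Proof.* Let $S$ be a maximal independent subset of $X$, and let $Y\subseteq X$ be independent. Let $j$ be the smallest depth with $|S_j|\ge\varphi K_j$.

An element of layer $i$ affects (I2) only for partitions of the layers $0,\dots,i$. So if $i<j$, adding it to $S$ preserves (I2). Thus $S_i$ is maximal in $X_i$ for $\mathcal I_i$, and $|Y_i|\le a|S_i|$. If $j$ does not exist, this applies to all layers, and $|Y|\le a|S|$.

By (I1), $S$ loads at most $\ell a/\sigma$ non-root nodes. So at most $\ell a/\sigma$ nodes at depth $j+1$ are active. Call a cell of layer $j$ *closed* if it is the only unused cell in some part of an active node's partition. There are at most $\ell a|S_j|/(\sigma(g-1))$ closed cells.

Adding an element of layer $j$ outside the closed cells preserves (I2). So $S_j$ is maximal for $\mathcal I_j$ among the elements of $X_j$ outside these cells. Finally, $Y$ has at most $2aK_j/b\le2a|S_j|/(\varphi b)$ elements in deeper layers. Therefore
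$$|Y|\le\Big(a+\frac{h\ell a}{\sigma(g-1)}+\frac{2a}{\varphi b}\Big)|S|\le p|S|.$$

For the second claim, let $v_0,\dots,v_\ell$ be the path to a leaf. Take $O(v_j)$ in each planted layer. In Case II, also take an optimal set in each cell of layer $0$. The total weight is at least $\rho+\ell a$.

Now, for each $j<\ell$ and each part of $\Pi(v_{j+1})$, empty the cell that contributes least. At most a $1/g$ fraction of the weight is lost, and no part of these partitions is filled. Only nodes on the path can be active, so the resulting set is independent. ∎

#### A.7.2 What a fast algorithm can find

**Lemma A.4.** *There is a constant $\kappa>0$ such that the following holds for large $b$. Let $u$ be a node at depth $j+1$, and let $S$ be a fixed set that loads the parent of $u$. Then $S$ fills at most $\varphi K_j$ parts of $\Pi(u)$ with probability at most $e^{-\kappa K_j}$.*

*Proof.* Generate $\Pi(u)$ by drawing cells without replacement, $g$ at a time. While the first $\lfloor\sigma K_j/(2g)\rfloor$ parts are drawn, at least $\sigma K_j/2$ used cells remain. Each of these parts is therefore filled with conditional probability at least $(\sigma/(2C))^g$. So the number of filled parts dominates a binomial variable with mean at least $2\varphi K_j$, and the Chernoff bound applies. ∎

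Suppose an algorithm makes $o(b)$ queries per update. Put $M=\sigma\kappa\Lambda bK_0/4=\Theta(bn)$. By Markov's inequality, with probability $1-o(1)$ the algorithm makes at most $M$ queries in total. Value queries carry no information, because the weights are fixed.

**Claim A.5.** *With probability $1-o(1)$, the output at a uniformly random leaf has weight at most $1$ in each layer.*

*Proof.* Count the at most $n$ leaf outputs as queries. Compare the run with one in which all planted sets are empty. That run is independent of the planted sets.

The two runs agree until, in some planted layer $j$, the layer-$j$ part of a query has more than $K_j$ elements and lies in a planted set. For a fixed query and layer, this has probability at most $(a/C)^{K_j}\le2^{-K}$. We have $M+n=b^{O(1)}$, with an exponent that does not depend on the constant in $K$. A union bound over the first $M+n$ queries proves the claim for the planted layers.

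For layer $0$ in Case II, each query can be simulated by $CK_0$ queries to the instance of Lemma 5.4. Part 2 of that lemma applies with $\xi=O(bK_0^2)=o(D)$. A uniformly random leaf belongs to a uniformly random checkpoint. So with probability $1-o(1)$, each of the $CK_0$ cells contributes at most $1/(CK_0)$. ∎

Call a node $u$ at depth $j+1$ *solved* if the output at some leaf of its subtree loads the parent of $u$ and fills at most $\varphi K_j$ parts of $\Pi(u)$.

**Claim A.6.** *With probability $1-o(1)$, at most a $\sigma$ fraction of the nodes at each depth are solved.*

*Proof.* Fix all randomness except the partitions. The algorithm has at most $2^M$ complete transcripts with at most $M$ queries, and each transcript determines all outputs.

Fix one transcript, and evaluate its outputs against unconditioned random partitions. The nodes at depth $j+1$ are then solved independently. By Lemma A.4 and $K_j\ge b$, each is solved with probability at most $b^\ell e^{-\kappa K_j}\le e^{-\kappa K_j/2}$.

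There are $H=\Lambda b^{j+1}$ such nodes, and $HK_j=\Lambda bK_0$. The probability that more than $\sigma H$ of them are solved is at most
$$2^He^{-\sigma\kappa HK_j/2}\le e^{-\sigma\kappa HK_j/4}=e^{-M}.$$
A union bound over depths and transcripts gives $\ell\,2^Me^{-M}=o(1)$. ∎

*Proof of Theorems 1.1(b) and 1.2(b).* Choose a uniformly random leaf, with path $v_0,\dots,v_\ell$ and output $S$. With probability at least $1-\ell\sigma-o(1)$, no node on the path is solved and the conclusion of Claim A.5 holds.

In that event, $S$ loads at most one node. Indeed, suppose it loaded $v_i$ and $v_j$ with $i<j$. Then $v_{i+1}$ would be active, and by (I2) it would be solved.

The loaded layer contributes at most $1$, and every other layer contributes at most $\sigma h$. Outside this event, the weight is still at most $(\ell+1)(a+h)$. The expected weight of $S$ is therefore at most $1+O(\sigma)+o(1)$, where the hidden constant does not depend on $\sigma$ or $g$.

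By Lemma A.3, the optimum is at least $(1-1/g)(\rho+\ell a)$. For small $\sigma$ and large $g$, this contradicts the ratio $\alpha<\rho+\ell a$. Every $\alpha$-approximation thus needs
$$\Omega(b)=\Omega\big((k/\log k)^{1/\ell}\big)$$
queries per update. Case II gives Theorem 1.1(b). Case I, where $n=\Theta(k)$, gives Theorem 1.2(b). ∎

## B Removing the known MAX assumption

We use the standard method of parallel runs (Lattanzi et al. [2020]). For each integer $i$, a run with $\mathrm{MAX}=2^i$ receives the updates of those elements $e$ with
$$\frac{\eta2^i}{2k}\le\Delta(e|\emptyset)\le2^i .$$
A run is created when first needed, and it counts only its own updates. Each element belongs to $O(\log(k/\eta))$ runs, so the query bounds grow by this factor. We output the set $S\cap V_t$ of largest weight over all candidates of all runs, or $\emptyset$ if there is none. This takes no queries.

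Fix a time $t$. If no element of $V_t$ has positive gain, then $\emptyset$ is optimal. Otherwise, consider the run with
$$2^{i-1}<\max_{e\in V_t}\Delta(e|\emptyset)\le2^i .$$
This choice does not depend on the algorithm's randomness. Since $f(\emptyset)\ge0$, it satisfies $\mathrm{MAX}\le2\,OPT_t$.

Every element of $V_t$ missing from this run has gain below $\tau_0$, so the proof of Lemma 5.3 may treat it as discarded. The guarantees of Appendix A therefore hold for this run. The set we output has at least as much weight as this run's output, so (3) holds for it as well. ∎
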